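# Exact Identified Sets for Binary Self-Censoring m-DAGs with Arbitrary Effects between Missingness Indicators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luo and Geng gave sufficient conditions for identifying the full law in two missing data directed acyclic graphs (m-DAGs) with three binary outcomes, self-censoring, and an effect between missingness indicators. We determine the identified set for any number of binary outcomes and any directed acyclic graph among the indicators. We assume positivity, and that an indicator is affected only by its own outcome and by other indicators. No rank or genericity condition is needed. The outcomes split into independent blocks, and each block contributes one point, two points, or an interval to the identified set, according to explicit conditions. In particular, the full law is identifiable if every block has at least two outcomes and no indicator is a parent of all the others in its block. For general outcomes, under a completeness condition, one missing edge among the indicators suffices for identification.

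*Key words and phrases:* Identified set, Missing data models, Missing not at random, Self-censoring

## 1. Introduction

Nabi et al. (2025) treat missing data as a counterfactual problem and encode assumptions about missingness in m-DAGs. When an outcome affects its own missingness indicator, the full law cannot be identified throughout the model (Nabi et al., 2020), although particular laws may be identifiable. Luo and Geng (2025) study this question for binary outcomes. They observe that an effect between two indicators can destroy identification. Their Theorems 1 and 2 restore it by adding a baseline or follow-up outcome and requiring two odds ratios to differ from one.

Their argument is of the shadow variable type (D'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2016). In closely related work, Ma et al. (2003) give graphical criteria for binary longitudinal outcomes under first-order Markov dependence. Li et al. (2023) use incomplete outcomes as shadow variables for one another, under an independence assumption that generally fails when one indicator has a directed effect on another, self-censored, indicator. Wang et al. (2026) allow such an effect for two outcomes, using fully observed covariates and completeness. Tikka and Karvanen (2024) give rank conditions for categorical models without self-censoring.

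In this paper, we replace the sufficient conditions of Luo and Geng by a necessary and sufficient one, for every graph among the indicators and every positive law of binary outcomes. As in their setting, no outcome directly affects the indicator of another outcome, and no variable needs to be fully observed. We first give a condition that can be checked from the graph and the complete cases (Theorem 1). We then describe the identified set exactly (Theorem 2) and deduce a criterion for generic identifiability (Theorem 3). Finally, under completeness, we treat continuous outcomes, which Luo and Geng leave for future work (Theorem 4). All proofs are in the Supplementary Material at the end of the paper.

## 2. Identified Sets in Self-Censoring m-DAGs

Let $V=\{1,\dots,K\}$, and write $Y_k=L_k^{(1)}$ for the $k$th potential outcome. We observe $L_k=Y_k$ if $R_k=1$ and $L_k=\text{"?"}$ if $R_k=0$. Let $H$ be a directed acyclic graph on the indicators, numbered so that edges point from smaller to larger indices. Let $\mathrm{pa}(k)$ be the set of parents of $k$ in $H$. The missingness mechanism is

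$$
p(r\mid y)=\prod_{k\in V}\pi_k(y_k,r)^{r_k}\{1-\pi_k(y_k,r)\}^{1-r_k},\tag{2.1}
$$

where $\pi_k(y_k,r)$ depends on $r$ only through $r_{\mathrm{pa}(k)}$. We write $\mathbf 0$ and $\mathbf 1$ for the two constant patterns. Sections 2.1 and 2.2 use the following assumption.

**Assumption 1.** The outcomes are binary, $p(y)>0$ for all $y$, and (2.1) holds with $0<\pi_k<1$.

The outcome law is otherwise unrestricted. The *identified set* of a full law $P$ consists of all full laws in the model, with the same $H$, that have the same observed law as $P$. We call $P$ *identifiable* if this set is $\{P\}$.

Call $i$ and $j$ *neighbours* if $Y_i$ and $Y_j$ are dependent given all other outcomes. The connected components of the resulting undirected graph are the *blocks*. A positive law factorizes over the cliques of this graph, by the Hammersley–Clifford theorem (Lauritzen, 1996). Hence the blocks form the finest partition of the outcomes into mutually independent sets. We write $p_C$ for the law of $Y_C$.

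Since $p(y\mid R=\mathbf 1)\propto p(y)\prod_k\pi_k(y_k,\mathbf 1)$, the odds ratio between two outcomes given the rest is the same among complete cases as in the population. Neighbours and blocks can therefore be read from the complete cases.

### 2.1 Identification without a Dominating Indicator

We begin with a result that holds for every $H$, including the complete graph.

**Lemma 1.** *Suppose that two full laws satisfy Assumption 1 and have the same observed law. Then their outcome laws $p$ and $p'$ have the same blocks, and on each block $C$ the ratio $p'_C/p_C$ is a function of $y_{\min C}$ alone.*

Thus the law of a block given its first outcome is always identifiable, and at most one number per block remains to be found. Call a set $C\subseteq V$ *dominated* if one of its indicators is a parent of all the others. A set with one element counts as dominated.

**Theorem 1.** *Under Assumption 1, the following statements hold.*

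*(i) The full law is identifiable if no block is dominated.*

*(ii) If a partition of $V$ has a dominated part, then some full law with exactly these blocks is not identifiable.*

Part (ii) shows that (i) is the best possible condition in terms of $H$ and the blocks alone.

In Theorems 1 and 2 of Luo and Geng (2025), no indicator is a parent of the other two, and the two inequalities force the three outcomes into one block. Both theorems are therefore cases of (i).

Their conditions can be weakened even for three outcomes. Use their labels $0,1,2$, and let $R_1\to R_2$ be the only edge of $H$. By (i), and by Theorem 2 below for blocks of size one, the full law is identifiable *if and only if no outcome is independent of the other two jointly*. For example, the law

$$
p(y)=\{1+\theta(-1)^{y_0+y_1+y_2}\}/8,\qquad 0<|\theta|<1,
$$

gives identification for every mechanism. Its outcomes are pairwise independent, so condition (2.2) of Luo and Geng fails for every mechanism.

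### 2.2 Identification with a Dominating Indicator

A dominated block may still be identifiable. To decide when, we attach a tree to it.

Fix a block $C$ and put $c=\min C$. For $j\in C\setminus\{c\}$, let $\tau(j)$ be the smallest neighbour of $j$. Call $C$ *rooted* if $\tau(j)<j$ for all such $j$. The edges $\tau(j)\to j$ then form a tree $T$ with root $c$, determined by the complete cases.

In this tree, let $\mathrm{an}(k)$, $\mathrm{ch}(k)$ and $D_k^-$ be the proper ancestors, children and proper descendants of $k$. Put $D_k=D_k^-\cup\{k\}$. The notation $\mathrm{pa}(k)$ continues to refer to $H$. For a function $f$ of $y_C$, let $[f]_S$ be its sum over the coordinates outside $S$. Define

$$
Z_k=\{r:r_i=0\text{ for all }i\in\mathrm{an}(k)\},\qquad
\rho_k(y,r)=\prod_{i\in\mathrm{an}(k)}\{1-\pi_i(y_i,r)\}.
$$

With $h(y_c)=y_c-E(Y_c)$, put

$$
h_k(y_k,r)=\mathbb 1(r\in Z_k)\,\frac{E\{h(Y_c)\mid Y_k=y_k\}}{E\{\rho_k(Y,r)\mid Y_k=y_k\}},\tag{2.2}
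$$

so that $h_c=h$. If $k$ is not a leaf, also put

$$
N_k=[p_C\,\rho_k(1-\pi_k)]_{D_k^-},\qquad M_k=[p_C\,h]_{D_k^-}.
$$

Let $\Theta_C$ consist of $0$ and, if $C$ is rooted, all $t\ne0$ for which the following conditions hold.

**(A)** For every $k\in C$, $h_k(y_k,r)$ depends on $r$ only through $r_{\mathrm{pa}(k)}$.

**(B)** For every non-leaf $k$ and every $r\in Z_k$ with $r_k=0$, the function $N_k$ is a product of functions of $y_{D_j}$, $j\in\mathrm{ch}(k)$, and

$$
1+t\,M_k/N_k=\prod_{j\in\mathrm{ch}(k)}(1+t\,h_j).\tag{2.3}
$$

**(C)** For all $k\in C$, $y_k$ and $r$, we have $1+t\,h_k(y_k,r)>\pi_k(y_k,r)$.

**Theorem 2.** *Under Assumption 1, the following statements hold.*

*(i) The identified set is in one-to-one correspondence with $\prod_C\Theta_C$. The point $(t_C)$ corresponds to*

$$
p'=\prod_C p_C\,(1+t_Ch_{\min C}),\qquad \pi'_k=\frac{\pi_k}{1+t_Ch_k}\quad(k\in C),\tag{2.4}
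$$

*where a block with $t_C=0$ is left unchanged. In particular, the full law is identifiable if and only if $\Theta_C=\{0\}$ for every block.*

*(ii) If $\Theta_C\ne\{0\}$, then for every $k\in C$ the function $h_k(\cdot,\mathbf 0)$ is nonconstant and $\mathrm{an}(k)\subseteq\mathrm{pa}(k)$.*

*(iii) If $Y_C$ is a Markov chain in increasing order and (A) holds, then $\Theta_C$ is a bounded open interval. Otherwise $\Theta_C$ has at most two elements. In the latter case, a nonzero element can exist only if some $k$ has two children $j\neq j'$ in $T$, and it must equal*

$$
t=\frac{E_N\{(M_k/N_k)\,h_jh_{j'}\}}{E_N(h_j^2)\,E_N(h_{j'}^2)}.\tag{2.5}
$$

*Here $r=\mathbf 0$, and $E_N$ is expectation under the law proportional to $N_k$.*

Blocks of size one or two count as Markov chains. If the m-DAG also restricts the outcome law, its identified set is the part of (2.4) that obeys those restrictions. If it omits the edge $Y_k\to R_k$ for some $k\in C$, then $\pi_k/\pi'_k$ is constant in $y_k$, and (ii) forces $t_C=0$.

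Both kinds of nonidentification occur.

**Example 1 (an interval).** Let $Y_1$ and $Y_2$ be dependent, with $R_1\to R_2$. This is the case for which Luo and Geng introduce auxiliary variables. By Lemma 1, $Q(y\mid x)=P(Y_2=y\mid Y_1=x)$ is identifiable. Conditions (A) and (B) hold automatically. Rewriting (C) shows that the compatible laws $(\theta_0,\theta_1)$ of $Y_1$ are exactly those with

$$
\theta_x>P(L_1=x),\qquad \sum_{x'}\{\theta_{x'}-P(L_1=x')\}Q(y\mid x')>P(R_1=0,L_2=y)
$$

for all $x,y\in\{0,1\}$.

**Example 2 (two points).** Let $H$ have edges $R_1\to R_2$ and $R_1\to R_3$. Let the law of $(Y_2,Y_3)$ given $Y_1$ be as follows.

| | $00$ | $01$ | $10$ | $11$ |
|---|---|---|---|---|
| $Y_1=0$ | 0.34 | 0.26 | 0.26 | 0.14 |
| $Y_1=1$ | 0.07 | 0.23 | 0.23 | 0.47 |

The next table gives two full laws with this conditional law. Each pair lists the values at $y_k=0$ and $y_k=1$.

| | $\Pr(Y_1=1)$ | $\pi_1$ | $\pi_2,\pi_3$ if $r_1=1$ | $\pi_2,\pi_3$ if $r_1=0$ |
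|---|---|---|---|---|
| $P$ | $1/2$ | $(1/3,2/3)$ | $(1/2,1/2)$ | $(1/2,1/2)$ |
| $P'$ | $2/3$ | $(1/2,1/2)$ | $(1/2,1/2)$ | $(5/8,5/12)$ |

They have the same observed law. The outcomes do not form a Markov chain, so by Theorem 2 there is no third compatible law. Local identifiability therefore does not imply identifiability in these models.

The two-point case is exceptional. Call a block $\{k_1<\dots<k_n\}$ a *nested chain* if its outcomes form a Markov chain in this order and

$$
\mathrm{pa}(k_i)\cup\{k_i\}\subseteq\mathrm{pa}(k_{i+1}),\qquad i=1,\dots,n-1.\tag{2.6}
$$

**Theorem 3.** *Under Assumption 1, fix $H$ and the outcome law $p$. If some block is a nested chain, then the full law is not identifiable for any mechanism. Otherwise it is identifiable for Lebesgue-almost every mechanism.*

Suppose that the m-DAG specifies a directed acyclic graph $G$ on the outcomes. Almost every binary law that factorizes over $G$ is faithful to it (Meek, 1995), and its neighbour graph is then the moral graph of $G$. Theorem 3 thus gives a graphical criterion. *The m-DAG is generically identifiable if and only if no component of $G$ is a collider-free path $k_1-\cdots-k_n$ satisfying (2.6).* Changing such a component by (2.4) preserves its Markov property, so the failure of identification occurs within the model of $G$.

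### 2.3 Identification with General Outcomes

For outcomes that need not be binary, we replace Assumption 1 by the following.

**Assumption 2.** The outcomes take values in standard Borel spaces and have an arbitrary joint law. The mechanism satisfies (2.1), with each $\pi_k$ bounded away from $0$ and $1$.

For $A\subseteq V$, let $r^A$ be the pattern whose zeros are exactly $A$.

**Assumption 3.** For every directed path $k_1\to\cdots\to k_m$ in $H$ with $1\le m<K$, put $A=\{k_1,\dots,k_{m-1}\}$ and let $W$ collect the outcomes off the path. For bounded $g$, if $E\{g(Y_{k_m})\mid W,R=r^A\}=0$ almost surely, then $g(Y_{k_m})=0$ almost surely.

Both $Y_{k_m}$ and $W$ are observed in pattern $r^A$, so Assumption 3 concerns only the observed law. For $m=1$ it is the bounded version of the completeness condition of Li et al. (2023).

**Theorem 4.** *Under Assumptions 2 and 3, the full law is identifiable if some two indicators are not adjacent in $H$. If $H$ is complete, identification fails if and only if there is a bounded, nonzero, mean-zero variable $h(Y_1)$ such that, for every $k=2,\dots,K$,*

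$$
\frac{E\{h(Y_1)\mid Y_k,\dots,Y_K\}}{P(R_1=\dots=R_{k-1}=0\mid Y_k,\dots,Y_K)}\tag{2.7}
$$

*is almost surely a function of $Y_k$ alone.*

**Corollary 1.** *Under Assumption 2, let $Y_1,\dots,Y_K$ be a Markov chain with $Y_1$ nondegenerate. Suppose that, for $|i-j|=1$ and bounded $g$, $E\{g(Y_i)\mid Y_j\}=0$ implies $g(Y_i)=0$ almost surely. Then the full law is identifiable if and only if $H$ is not complete.*

Corollary 1 covers nondegenerate Gaussian first-order autoregressions with nonzero coefficients. Only the true law has to be Markov; the competing laws range over the whole model.

## 3. Discussion

For binary outcomes under Assumption 1, effects between missingness indicators leave at most one parameter per block undetermined, and Theorem 2 gives its exact range. Dependence among the outcomes is enough to determine it, unless one indicator directly affects all the others in its block.

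The proof of Lemma 1 uses the fact that two linearly independent functions span all functions of a binary variable. For larger state spaces we have used completeness instead, and we have not described the identified set when completeness fails. Our results also do not cover monotone dropout, which violates positivity, or direct effects of an outcome on another outcome's indicator.

## Supplementary Material

### S1. Preliminaries

A *system* on an ordered index set is a pair $(p,\pi)$ satisfying Assumption 1 for the complete graph. Thus $\pi_k$ may depend on all earlier indicators. Two systems are *equivalent* if they have the same observed law. An outcome law is *connected* if it has one block.

If we condition equivalent systems on the values of their first few indicators and discard the corresponding outcomes, we obtain equivalent systems on the remaining indices.

For $C\subseteq V$, a *context* is a vector $z\in\{0,1\}^{V\setminus C}$. Substituting $r_{V\setminus C}=z$ in $\pi_k$, $k\in C$, gives a system $(p_C,\pi^z)$ on $C$. Part (c) of the next lemma is an instance of the c-component factorization of Tian and Pearl (2002).

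**Lemma S1.** *Let $(p,\pi)$ and $(p',\pi')$ be systems.*

*(a) If they are equivalent, then $p'=p\prod_kw_k(y_k)$, where $w_k=\pi_k(\cdot,\mathbf 1)/\pi'_k(\cdot,\mathbf 1)$. In particular, $p$ and $p'$ have the same blocks.*

*(b) If they are equivalent and $p=p'$, then $\pi=\pi'$.*

*(c) Suppose that $p$ and $p'$ are both products over the parts of a partition. The systems are equivalent if and only if $(p_C,\pi^z)$ and $(p'_C,\pi'^z)$ are equivalent for every part $C$ and every context $z$.*

*Proof.* Part (a) follows by equating the complete-case probabilities.

For (b), use induction on $k$ and the identity

$$
P(R_{<k}=r_{<k},L_k=y)=\pi_k(y,r)\,P(R_{<k}=r_{<k},Y_k=y).
$$

The last factor is positive and is determined by $p$ and $\pi_1,\dots,\pi_{k-1}$. Read as an identity of measures, the same argument proves (b) almost surely under Assumption 2.

For (c), let $f$ be the observed law, and let $f_C(\cdot\,;z)$ be that of $(p_C,\pi^z)$. If $l$ has pattern $r$, summing over the missing outcomes gives

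$$
f(l)=\prod_Cf_C(l_C;r_{V\setminus C}).
$$

This proves sufficiency. The same factorization holds for the first $k$ observations. Taking ratios gives, for $k\in C$,

$$
f(l_k\mid l_{<k})=f_C(l_k\mid l_{C\cap\{1,\dots,k-1\}};r_{V\setminus C}).
$$

Every $l$ has positive probability, so $f$ determines every $f_C(\cdot\,;z)$. This proves necessity. ∎

### S2. Proof of Lemma 1

By Lemma S1(a) and (c), it suffices to prove the following claim. *If two systems are equivalent and $p$ is connected, then $w_k\equiv1$ for every $k\ge2$, and hence $p'=pw_1$.*

We use induction on the number of outcomes. The case of one outcome is immediate. Suppose that the claim fails, and let $k\geq2$ be the largest index with $w_k\not\equiv1$. Put

$$
\mathcal E=\{R_{<k}=\mathbf 1,\ R_k=0\},\qquad m(y)=p(y)\prod_{i<k}\pi_i(y_i,\mathbf 1).
$$

By Lemma S1(a) and the choice of $k$,

$$
P(Y=y,\mathcal E)=m(y)a(y_k),\qquad P'(Y=y,\mathcal E)=m(y)a'(y_k),
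$$

where $a=1-\pi_k(\cdot,\mathbf 1)$ and $a'=w_k-\pi_k(\cdot,\mathbf 1)$. We have $a\ne a'$ and $P(\mathcal E)=P'(\mathcal E)>0$. Therefore $a$ and $a'$ are linearly independent.

Let $\nu$ and $\nu'$ be the two laws of $Y_{V\setminus\{k\}}$ given $\mathcal E$. Sum the last display over $y_k$ and invert the resulting $2\times2$ linear system. For some functions $\alpha$ and $\beta$, this gives

$$
m(y)=\alpha(y_k)\,\nu(y_{V\setminus\{k\}})+\beta(y_k)\,\nu'(y_{V\setminus\{k\}}).\tag{S.1}
$$

Now form two systems on $V\setminus\{k\}$, with outcome laws $\nu$ and $\nu'$. For $i<k$, let the response probability be $1/2$ in both. For $j>k$, use $\pi_j$ and $\pi'_j$ respectively, with $r_{\le k}$ fixed at $(1,\dots,1,0)$.

The observed law of each new system arises from the corresponding observed law given $\mathcal E$ by erasing $Y_1,\dots,Y_{k-1}$ with independent fair coins. The new systems are therefore equivalent.

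Let $A$ be the block of $\nu$ that contains $1$. It is also a block of $\nu'$. Apply Lemma S1(c) and the induction hypothesis on $A$. The first response probability is $1/2$ in both systems, so $\nu'_A=\nu_A$. By (S.1), $m(y)=\nu_A(y_A)g(y_{V\setminus A})$ for some function $g$.

The ratio $p/m$ is a product of functions of single coordinates. Hence $Y_A$ is independent of $Y_{V\setminus A}$ under $p$. Since $1\in A$ and $k\notin A$, this contradicts connectedness. ∎

### S3. Proof of Theorem 2

The next two lemmas give necessity and sufficiency for one block in one context. In both proofs we label the first index of $C$ as $1$.

**Lemma S2.** *Let $(p,\pi)$ and $(p',\pi')$ be distinct equivalent systems on $C$, with $p$ connected. Put $\Delta=p'-p$ and $u_k=\pi_k/\pi'_k$. Then $C$ is rooted, and its tree $T$ has the following properties.*

*(a) Two indices are neighbours if and only if they are parent and child, or siblings, in $T$.*

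*(b) If $r\notin Z_k$, then $u_k(\cdot,r)\equiv1$. If $r\in Z_k$, then $u_k(\cdot,r)$ is nonconstant and $[\Delta]_{D_k}=[p\rho_k]_{D_k}(u_k-1)$.*

*(c) For every non-leaf $k$ and every $r\in Z_k$ with $r_k=0$, the function $N_k$ is a product over the sets $D_j$, $j\in\mathrm{ch}(k)$, and*

$$
N_k+[\Delta]_{D_k^-}=N_k\prod_{j\in\mathrm{ch}(k)}u_j.
$$

*Proof.* We use induction on $|C|$. By Section S2, $p'=pu_1$. If $u_1$ were constant, then $p'=p$, and the systems would coincide by Lemma S1(b). This proves (b) at the root and settles the case $|C|=1$.

*Step 1: conditioning on $R_1$.* Since $p'\pi'_1=p\pi_1$, the outcome laws given $R_1=1$ agree. Lemma S1(b) gives $u_k(\cdot,r)\equiv1$ whenever $k>1$ and $r_1=1$.

Put $s=P(R_1=0)=P'(R_1=0)$. Let $\nu$ and $\nu'$ be the laws of $Y_{C\setminus\{1\}}$ given $R_1=0$. With $a=1-\pi_1$ and $a'=u_1-\pi_1$,

$$
s\nu=[pa]_{C\setminus\{1\}},\qquad s\nu'=[pa']_{C\setminus\{1\}}=s\nu+[\Delta]_{C\setminus\{1\}}.\tag{S.2}
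$$

The vectors $a$ and $a'$ are positive and, as in Section S2, linearly independent. Hence $p=\alpha(y_1)\nu+\beta(y_1)\nu'$. The coefficient matrix $(\alpha,\beta)$ is $s$ times the inverse of a $2\times2$ matrix with positive entries. It is therefore invertible and has no zero entry.

*Step 2: applying the induction hypothesis.* The systems given $R_1=0$ are equivalent, so $\nu$ and $\nu'$ have the same blocks. For each such block $B$ we have $\nu'_B\ne\nu_B$, since otherwise $\nu_B$ would factor out of $p$.

By Lemma S1(c), the induction hypothesis applies to $B$ in every context. Its tree $T_B$ depends only on $\nu_B$, and so is the same in all contexts. Let $j_B=\min B$. Property (b) at the root of $T_B$ gives $\nu'_B=\nu_Bu_{j_B}$. In particular, $u_{j_B}(\cdot,r)$ is the same nonconstant function for all $r$ with $r_1=0$. Thus

$$
p(y)=\{\alpha(y_1)+\beta(y_1)U\}\prod_B\nu_B(y_B),\qquad U=\prod_Bu_{j_B}(y_{j_B}).\tag{S.3}
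$$

*Step 3: finding the tree.* Two indices are neighbours exactly when their $2\times2$ table has a nonzero determinant for some values of the other coordinates. For pairs among $1$ and the $j_B$, the factor $\prod_B\nu_B$ only rescales rows and columns. Consider the remaining factor in (S.3).

For the pair $(1,j_B)$, its determinant is a nonzero multiple of

$$
\{\alpha(0)\beta(1)-\alpha(1)\beta(0)\}\{u_{j_B}(1)-u_{j_B}(0)\}.
$$

For the pair $(j_B,j_{B'})$, it is a nonzero multiple of

$$
\alpha(y_1)\beta(y_1)\{u_{j_B}(1)-u_{j_B}(0)\}\{u_{j_{B'}}(1)-u_{j_{B'}}(0)\}.
$$

Both expressions are nonzero. By (S.3), an index in $B\setminus\{j_B\}$ has the same neighbours under $p$ as under $\nu_B$.

Attach the roots of the trees $T_B$ to $1$. The resulting tree satisfies (a). Indices increase along its edges, so the smallest neighbour of each non-root index is its parent. Hence $C$ is rooted and this tree is $T$.

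*Step 4: the remaining identities.* At the root, $N_1=s\nu$, so (c) follows from (S.2) and $\nu'=\nu U$. For $k\in B$ and $r_1=0$, let $\rho_k^B$ be the version of $\rho_k$ for the system on $B$. Then $\rho_k=a\rho_k^B$, and

$$
[p\rho_k]_B=s\nu_B\rho_k^B,\qquad [\Delta]_B=s(\nu'_B-\nu_B).\tag{S.4}
$$

Multiplying the identities for $B$ by $s$ gives (b) and (c) at $k$. Patterns with $r_1=1$ were handled in Step 1. ∎

**Lemma S3.** *Let $(p,\pi)$ be a system on $C$, and let $T$ be any rooted tree on $C$ whose indices increase along edges. Let $\Delta$ be a function of $y_C$ with sum zero, and define*

$$
u_k=1+\mathbb 1(r\in Z_k)\,[\Delta]_{\{k\}}\big/[p\rho_k]_{\{k\}}.
$$

*Suppose that $\Delta=p(u_1-1)$, that $u_k>\pi_k$ for all $k$, and that property (c) of Lemma S2 holds. Then $p'=p+\Delta$ and $\pi'_k=\pi_k/u_k$ define a system equivalent to $(p,\pi)$.*

*Proof.* The function $p'=pu_1$ is a positive law. Each $\pi'_k$ lies in $(0,1)$ and depends only on $y_k$ and earlier indicators. Thus $(p',\pi')$ is a system.

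We prove equivalence by induction on $|C|$. We have $p'\pi'_1=p\pi_1$, and all later response probabilities agree when $r_1=1$. The observed laws therefore agree on $\{R_1=1\}$, and both systems give the same probability $s$ to $\{R_1=0\}$. This settles $|C|=1$.

For $|C|>1$, the conditional laws $\nu$ and $\nu'$ satisfy (S.2). By (c) at the root,

$$
\nu=\prod_{j\in\mathrm{ch}(1)}\nu_{D_j},\qquad \nu'=\nu\prod_{j\in\mathrm{ch}(1)}u_j,
$$

where $u_j$ is evaluated at $r_1=0$. Each $u_j=1+[\Delta]_{\{j\}}/(s\nu_{\{j\}})$ has mean one under $\nu$, because $\Delta$ sums to zero. Hence $\nu'$ is a product over the same sets, with $\nu'_B=\nu_Bu_j$ for $B=D_j$.

Fix such a $B$ and a context with $r_1=0$. The identities (S.4) hold, and $[\Delta]_B/s=\nu_B(u_j-1)$. The system on $B$, the subtree rooted at $j$, and the function $[\Delta]_B/s$ therefore satisfy the hypotheses of the lemma, with the same functions $u_k$. By induction and Lemma S1(c), the observed laws given $R_1=0$ agree. ∎

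*Proof of Theorem 2(i).* Let $P'$ belong to the identified set. By Lemma 1, $p'=\prod_Cp'_C$, and $p'_C/p_C$ is a function of $y_c$ with mean one. Thus $p'_C=p_C(1+th)$ for a unique $t$. By Lemma S1(c), the two systems on $C$ are equivalent in every context.

If $t=0$, Lemma S1(b) gives $\pi'_k=\pi_k$ for all $k\in C$. If $t\ne0$, apply Lemma S2 in every context, with $\Delta=thp_C$. Summing the identity in its part (b) over $y_{D_k^-}$ gives

$$
\pi_k/\pi'_k=1+th_k.
$$

Condition (A) follows because both mechanisms respect $H$. Condition (B) is Lemma S2(c), and condition (C) is $\pi'_k<1$. Hence $t\in\Theta_C$.

Conversely, take $t_C\in\Theta_C$ for each block. If $t_C\neq0$, conditions (B) and (C) allow us to apply Lemma S3 in every context, with $\Delta=t_Chp_C$. By Lemma S1(c), the law (2.4) has the same observed law as $P$. It respects $H$ by (A). Distinct vectors $(t_C)$ give distinct outcome laws. ∎

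*Proof of Theorem 2(ii).* Take a nonzero $t\in\Theta_C$. By (i) and Lemma S2(b), $1+th_k(\cdot,\mathbf 0)$ is nonconstant. Let $e_i$ be the pattern with a single $1$ at position $i$. For $i\in\mathrm{an}(k)$ we have $h_k(\cdot,e_i)=0$. Thus $h_k$ depends on $r_i$, and (A) gives $i\in\mathrm{pa}(k)$. ∎

*Proof of Theorem 2(iii).* Suppose that $Y_C$ is a Markov chain in increasing order. Its neighbour graph is connected and joins only consecutive indices, so $C$ is rooted and $T$ is the increasing path. If $j$ is the child of $k$ and $r\in Z_j$, the Markov property gives

$$
\frac{M_k}{N_k}=\frac{E\{h(Y_c)\mid Y_{D_j}\}}{E\{\rho_j(Y,r)\mid Y_{D_j}\}}=h_j.
$$

Hence (B) holds for every $t$. If (A) holds, $\Theta_C$ is defined by the finitely many strict linear inequalities (C), all of which hold at $t=0$. It is an open interval, and it is bounded because $h$ takes both signs.

In every other case, suppose that $\Theta_C$ contains some $t\ne0$. Then (A) holds, so $Y_C$ is not a Markov chain in increasing order. If $T$ were a path, Lemma S2(a) and the Hammersley–Clifford theorem would make it such a chain. Therefore some $k$ has two children $j$ and $j'$.

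Take $r=\mathbf 0$. Under the law proportional to $N_k$, the variables $h_i$, $i\in\mathrm{ch}(k)$, are independent by (B). They have mean zero, because $[N_k]_{\{i\}}h_i=[p_Ch]_{\{i\}}$. Multiplying (2.3) by $h_jh_{j'}$ and taking expectations gives

$$
t\,E_N\{(M_k/N_k)h_jh_{j'}\}=t^2E_N(h_j^2)E_N(h_{j'}^2).
$$

Both second moments are positive by (ii). This proves (2.5), and hence the uniqueness of the nonzero element. ∎

### S4. Proof of Theorem 1

If $\Theta_C\ne\{0\}$, Theorem 2(ii) shows that $\min C$ is a parent in $H$ of every other index in $C$. Together with Theorem 2(i), this proves (i).

For (ii), let $c$ dominate the part $C$. Let $\nu$ be the uniform law on $\{0,1\}^{C\setminus\{c\}}$. Put $u(y)=1+\varepsilon(2y-1)$ and $\nu'=\nu\prod_{j\in C\setminus\{c\}}u(y_j)$. For small $\varepsilon>0$, define a positive law by

$$
p_C(y_c=0,\cdot)=\nu-\nu'/2,\qquad p_C(y_c=1,\cdot)=\nu'-\nu/2.
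$$

Under this law $Y_c$ is associated with each other outcome in $C$, so $p_C$ is connected. Give the other parts any positive connected laws, independently.

Under $P$, let $\pi_c=(1/3,2/3)$ and let all other response probabilities be $1/2$. Under $P'$, multiply the outcome law by $2/3$ when $y_c=0$ and by $4/3$ when $y_c=1$. Set $\pi'_j=1/\{2u(y_j)\}$ when $j\in C\setminus\{c\}$ and $r_c=0$, and set all remaining response probabilities to $1/2$. Both mechanisms respect $H$.

The two full laws agree on $\{R_c=1\}$. Given $R_c=0$, the laws of $Y_{C\setminus\{c\}}$ are $\nu$ and $\nu'$. In both cases the corresponding $L_j$ are independent and take the values $0$, $1$ and "?" with probabilities $1/4$, $1/4$ and $1/2$. The other parts are independent of $C$ and unchanged. Thus the observed laws agree, although $P\neq P'$. Example 2 is the case $|C|=3$ and $\varepsilon=1/5$. ∎

### S5. Proof of Theorem 3

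Let $C$ be a nested chain. The function $h_k$ involves only the indicators in $\mathrm{an}(k)$ and their parents in $H$. By (2.6), these all belong to $\mathrm{pa}(k)$. Thus (A) holds, and $\Theta_C$ is an interval for every mechanism.

Now let $C$ be a block that is not a nested chain. We show that the mechanisms with $\Theta_C\ne\{0\}$ lie in the zero sets of finitely many nonzero polynomials. They then form a null set. We may assume that at least one such mechanism exists.

*Case 1: $Y_C$ is a Markov chain in increasing order.* There are consecutive indices $k<j$ in $C$ and an index $i\in(\mathrm{pa}(k)\cup\{k\})\setminus\mathrm{pa}(j)$. By Theorem 2(ii), $i\notin C$. Hence $i\in\mathrm{pa}(k)$, and both $\mathbf 0$ and $e_i$ belong to $Z_j$.

If $\Theta_C\ne\{0\}$, then $h_j(\cdot,\mathbf 0)=h_j(\cdot,e_i)\not\equiv0$. By (2.2), for some $y$,

$$
E\{\rho_j(Y,\mathbf 0)\mid Y_j=y\}=E\{\rho_j(Y,e_i)\mid Y_j=y\}.
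$$

Both sides are polynomials in the mechanism parameters. The left side is strictly decreasing in $\pi_k(0,\mathbf 0)$. This parameter does not occur on the right, because $i\in\mathrm{pa}(k)$. The equation is therefore nontrivial.

*Case 2: $Y_C$ is not such a chain.* By Theorem 2(iii), the tree $T$, which depends only on $p$, has a vertex with at least two children. Let $k$ be the one closest to the root, and let $j,j'$ be two of its children. Then $A=\mathrm{an}(k)\cup\{k\}$ equals $C\setminus D_k^-$. At $r=\mathbf 0$,

$$
N_k=\sum_{y_A}p_C(y)\prod_{i\in A}a_i(y_i),\qquad a_i=1-\pi_i(\cdot,\mathbf 0).
$$

By Lemma S2(a), $j$ and $j'$ are neighbours. Choose values $y^*$ of the other coordinates at which the $(y_j,y_{j'})$ table of $p_C$ has a nonzero determinant.

Condition (B) requires the $(y_j,y_{j'})$ table of $N_k$, with its remaining coordinates fixed at $y^*$, to have determinant zero. This determinant is a polynomial in the numbers $a_i(0)$ and $a_i(1)$. Substituting $a_i(y_i)=\mathbb 1(y_i=y_i^*)$ gives the determinant just chosen, so the polynomial is nonzero. ∎

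### S6. Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Let $P'\ne P$ have the same observed law as $P$. Both outcome laws have the same null sets as the complete-case law, and equalities of functions below hold outside these sets. Put $u_j=\pi_j/\pi'_j$.

*Step 1: constructing a directed path.* Some $u_j(\cdot,\mathbf 1)$ differs from $1$. Otherwise the complete cases would give $p=p'$, and Lemma S1(b) would give $P=P'$. Let $k_1$ be the largest such $j$, and put $A_0=\emptyset$.

Given $A_m=\{k_1,\dots,k_m\}$, let $k_{m+1}$ be the largest $j>k_m$ with $u_j(\cdot,r^{A_m})\ne1$. Stop if there is none. The maximality of $k_m$ gives $u_{k_{m+1}}(\cdot,r^{A_{m-1}})=1$. Hence $u_{k_{m+1}}$ depends on $r_{k_m}$, and $k_m\to k_{m+1}$ is an edge of $H$.

*Step 2: the path contains every index.* Suppose that the construction stops at $k=k_m$ with $m<K$. Put $A=A_{m-1}$ and $\mathcal E=\{R_{<k}=r^A_{<k}\}$, and let $W$ collect the outcomes off the path.

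For $j>k$, the functions $\pi_j$ and $\pi'_j$ agree at both $r^A$ and $r^{A\cup\{k\}}$. Divide the observed measures of these two patterns by the common factors $\prod_{j>k}\pi_j$. This gives

$$
P(\mathcal E,R_k=1,dy_k,dw)=P'(\mathcal E,R_k=1,dy_k,dw),
$$

$$
P(\mathcal E,R_k=0,dw)=P'(\mathcal E,R_k=0,dw).
$$

It follows that $P(\mathcal E,dw)=P'(\mathcal E,dw)$. Expressing each side by inverse probability weighting yields

$$
\int_{y_k}\left\{\frac1{\pi_k(y_k,r^A)}-\frac1{\pi'_k(y_k,r^A)}\right\}P(\mathcal E,R_k=1,dy_k,dw)=0.
$$

Multiply by $\prod_{j>k}\pi_j(y_j,r^A)$, which is a function of $w$. The bounded function in braces then has mean zero given $W$ and $R=r^A$. It vanishes by Assumption 3, which contradicts $u_k(\cdot,r^A)\ne1$. Hence $m=K$ and $k_i=i$ for all $i$.

*Step 3: the graph is complete.* By construction, $u_k(\cdot,\mathbf 0)\ne1$ for every $k$, while $u_j(\cdot,r^{\{1,\dots,k-1\}})=1$ for $j>k$. Put $\mathcal E_k=\{R_{<k}=\mathbf 0\}$ and $\mathcal F_k=\mathcal E_k\cap\{R_k=1\}$. Dividing the observed measure of pattern $r^{\{1,\dots,k-1\}}$ by the common later factors gives

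$$
P(\mathcal F_k,dy_{\ge k})=P'(\mathcal F_k,dy_{\ge k}).\tag{S.5}
$$

Lemma S1(b), applied given $\mathcal F_k$, now shows that $u_j(\cdot,e_k)=1$ for all $j>k$. Since $u_j(\cdot,\mathbf 0)\ne1$, we have $k\in\mathrm{pa}(j)$. Thus $H$ is complete, which proves the first assertion.

*Step 4: necessity of (2.7).* The complement of $\mathcal E_k$ is the disjoint union of $\mathcal F_1,\dots,\mathcal F_{k-1}$. By (S.5),

$$
(p'-p)(dy_{\ge k})=(P'-P)(\mathcal E_k,dy_{\ge k})=\{u_k(y_k,\mathbf 0)-1\}P(\mathcal E_k,dy_{\ge k}).\tag{S.6}
$$

For $k=1$, this says that $p'=p(1+h)$, where $h=u_1-1$ is bounded, nonzero and has mean zero. For $k\ge2$, it says that (2.7) equals $u_k(Y_k,\mathbf 0)-1$.

*Step 5: sufficiency of (2.7).* Let $H$ be complete, and let $h$ be as in the theorem. Write $h_1=h$, and let $h_k(Y_k)$ be the bounded ratio (2.7). For small $t\ne0$, define

$$
p'=p(1+th),\qquad u_k=1+t\,h_k\,\mathbb 1(r_{<k}=\mathbf 0),\qquad \pi'_k=\pi_k/u_k.
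$$

This law satisfies Assumption 2 and differs from $P$.

The first and last members of (S.6) are equal by the definition of $h_k$. We show by induction that they equal the middle member. This is immediate for $k=1$. If it holds for $k$, then $P'(\mathcal E_k,dy_{\ge k})=u_kP(\mathcal E_k,dy_{\ge k})$, which gives (S.5). Subtracting the contribution of $\mathcal F_k$ and integrating out $y_k$ proves the claim for $k+1$.

Thus (S.5) holds for every $k$. On $\mathcal F_k$ all later response probabilities agree, so the observed laws agree there. The only remaining observation is $R=\mathbf 0$, whose probability agrees by subtraction. ∎

*Proof of Corollary 1.* We first verify Assumption 3 for a path ending at $k$. Put $g_1=g\,\pi_k(\cdot,r^A)$ and $a_i=1-\pi_i(\cdot,r^A)$. The premise of that assumption is equivalent to

$$
E\Big\{g_1(Y_k)\prod_{i\in A}a_i(Y_i)\,\Big|\,W\Big\}=0.
$$

If $k<K$, then $W$ contains $Y_{k+1}$. The Markov property gives $E\{g_1(Y_k)b(Y_k)\mid Y_{k+1}\}=0$, where $b(Y_k)=E\{\prod_{i\in A}a_i(Y_i)\mid Y_k\}$ is positive and bounded. Hence $g=0$.

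If $k=K$, let $j$ be the largest index off the path. Condition on $Y_j$ and cancel the positive factor contributed by the earlier outcomes. This gives

$$
E\Big\{g_1(Y_K)\prod_{j<i<K}a_i(Y_i)\,\Big|\,Y_j\Big\}=0.
$$

Apply completeness to the pairs $(Y_{j+1},Y_j),\dots,(Y_K,Y_{K-1})$ in turn, using the Markov property and cancelling the positive factors $a_i$. Again $g=0$.

Theorem 4 now gives identification when $H$ is not complete. When $H$ is complete, the Markov property makes (2.7) a function of $Y_k$ for every bounded $h$. Since $Y_1$ is nondegenerate, a nonzero $h$ with mean zero exists, and identification fails. ∎

## References

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 154(1):1–15.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Li, Y., Miao, W., Shpitser, I., and Tchetgen Tchetgen, E. J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics*, 79(4):3203–3214.

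Luo, S. and Geng, Z. (2025). Discussion on "Causal and counterfactual views of missing data models". *Statistica Sinica*. doi:10.5705/ss.202025.0152.

Ma, W.-Q., Geng, Z., and Hu, Y.-H. (2003). Identification of graphical models for nonignorable nonresponse of binary outcomes in longitudinal studies. *Journal of Multivariate Analysis*, 87(1):24–45.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *Uncertainty in Artificial Intelligence*, pages 411–418.

Miao, W. and Tchetgen Tchetgen, E. J. (2016). On varieties of doubly robust estimators under missingness not at random with a shadow variable. *Biometrika*, 103(2):475–482.

Nabi, R., Bhattacharya, R., and Shpitser, I. (2020). Full law identification in graphical models of missing data: completeness results. In *International Conference on Machine Learning*, pages 7153–7163. PMLR.

Nabi, R., Bhattacharya, R., Shpitser, I., and Robins, J. M. (2025). Causal and counterfactual views of missing data models. *Statistica Sinica*. doi:10.5705/ss.202023.0382.

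Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. In *Proceedings of the Eighteenth National Conference on Artificial Intelligence*, pages 567–573.

Tikka, S. and Karvanen, J. (2024). Full law identification under missing data with categorical variables. arXiv:2402.05633.

Wang, Y., Liu, Y., and Luo, S. (2026). Selecting among missingness models for sequential outcomes with nonignorable nonresponse. arXiv:2608.09026.
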